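# Optimal row-wise parameters for the P-SHSS iteration method for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The P-SHSS method multiplies every equation of $(W+\mathrm iT)x=b$ by the same number $\omega-\mathrm i$. We give each equation its own factor, applied symmetrically, so that a step still needs one real positive definite solve with the same sparsity. For real symmetric $W,T$ with $W$ positive definite, we characterize the factors that minimize the spectral radius of the unshifted iteration. This problem is convex and is solved exactly by linear matrix inequalities. For almost every such system of order at least two, its solution is strictly better than the best scalar factor. For five-point time-stepping problems with Lipschitz coefficients of positive real part, we give explicit factors that are asymptotically optimal when the mesh size $h$ and time step $\tau$ satisfy $h^2\ll\tau\ll1$.

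**Keywords:** Complex symmetric linear system; Single-step HSS iteration; Diagonal scaling; Matrix phases; Optimal parameters

## 1. Introduction

We consider the linear system

$$Ax\equiv(W+\mathrm iT)x=b,\tag{1.1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric, $n\ge2$, and $W$ is positive definite, written $W\succ0$. Such systems arise from implicit time stepping and from damped vibration problems, often with $T\succeq0$.

The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [1] solves two shifted systems per step. The single-step (SHSS) method of Li and Wu [2] keeps only the Hermitian one. Zeng and Ma [3] applied SHSS after multiplying (1.1) by $\omega-\mathrm i$.

**Algorithm 1.1.** The P-SHSS iteration method [3].

Choose $\alpha,\omega>0$ and $x^{(0)}$. For $k=0,1,\ldots$, solve

$$(\alpha I+\omega W+T)x^{(k+1)}=\big(\alpha I-\mathrm i(\omega T-W)\big)x^{(k)}+(\omega-\mathrm i)b .$$

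The case $\alpha=0$ is the scale-splitting (SCSP) method [4], and matrix shifts were studied in [5]. The same multiplier turns the GSOR method [6] into the PGSOR method [7], and it is used in later schemes such as [8,9]. Hezari, Edalatpour and Salkuyeh [7, Lemma 2.4] found the best scalar multiplier for $T\succeq0$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $W^{-1}T$, and put

$$\theta_s=\tfrac12(\arctan\mu_{\max}-\arctan\mu_{\min}).\tag{1.2}$$

In this notation, the optimal convergence factors of SCSP and PGSOR are $\tan\theta_s$ and $\tan^2(\theta_s/2)$.

All of these methods rotate every equation by the same angle. We ask what the best choice is when the angle may depend on the row. For $\psi\in\mathbb R^n$ let

$$D_\psi=\operatorname{diag}(\mathrm e^{\mathrm i\psi_j/2}),\qquad B(\psi)=D_\psi AD_\psi=H(\psi)+\mathrm iK(\psi),$$

with $H(\psi)$ and $K(\psi)$ real. Both are symmetric and vanish wherever $A$ does.

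**Algorithm 1.2.** The row-wise P-SHSS iteration method.

Choose $\psi$ with $H(\psi)\succ0$, a real symmetric shift $V\succeq0$, and $y^{(0)}$. For $k=0,1,\ldots$, solve

$$(V+H(\psi))y^{(k+1)}=(V-\mathrm iK(\psi))y^{(k)}+D_\psi b,$$

and take $x^{(k)}=D_\psi y^{(k)}$ as the approximate solution.

Algorithm 1.1 corresponds to $\psi_j\equiv-\operatorname{arccot}\omega$ and $V=\alpha(1+\omega^2)^{-1/2}I$. Since $D_\psi$ is unitary, the change of variables preserves the Euclidean norms of errors and residuals.

Choosing $\psi$ is an eigenvalue optimization over $n$ unimodular numbers, which we have not found treated in the literature. Our main observation is that the symmetry $A=A^T$ allows the unimodular constraint to be dropped without loss. The optimum then comes from linear matrix inequalities, and it is almost always better than (1.2).

The closest results concern norms rather than angles. They are the Forsythe–Straus criterion for best conditioned matrices [10], the convexity theorem of Sezginer and Overton [11], and optimal diagonal preconditioning by semidefinite programming [12]. The angles we use are the canonical angles, or phases, of [13,14]. Reducing phases by structured scalings is a known device in control theory [15,16]. Algorithm 1.2 requires in addition that the scaled matrix remain symmetric, so that the inner system is real.

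Section 2 characterizes the optimal parameters and compares them with the scalar one. Section 3 treats model problems, and Section 4 concludes.

## 2. Convergence analysis

The iteration matrix of Algorithm 1.2 is

$$M(V,\psi)=(V+H(\psi))^{-1}(V-\mathrm iK(\psi)).$$

Write $A=(a_{jk})$, let $\arg$ be the principal argument, and denote

$$\Omega=\{\psi\in\mathbb R^n:\ H(\psi)\succ0,\ \ |\psi_j+\arg a_{jj}|<\pi/2\text{ for all }j\}.$$

This set is open and contains $0$. Its second condition is only a normalization. Indeed, $H(\psi)_{jj}=|a_{jj}|\cos(\psi_j+\arg a_{jj})$, and adding $2\pi$ to $\psi_j$ only changes the sign of one row and column of $B(\psi)$.

For a complex symmetric matrix $B=H+\mathrm iK$ with $H\succ0$, the *phases* $\phi_1\ge\dots\ge\phi_n$ are the arctangents of the eigenvalues of $H^{-1}K$. Thus $\phi_1$ and $\phi_n$ are the maximum and minimum of $\arg u^TBu$ over real $u\ne0$. For $B=B(\psi)$ we put

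$$\theta(\psi)=\max\{\phi_1(\psi),-\phi_n(\psi)\},\qquad \theta_*=\inf_{\psi\in\Omega}\theta(\psi).$$

Taking coordinate vectors for $u$ gives

$$\phi_n(\psi)\le\psi_j+\arg a_{jj}\le\phi_1(\psi).\tag{2.1}$$

We call $\psi$ *balanced* if $\phi_1=-\phi_n$. Subtracting $(\phi_1+\phi_n)/2$ from every entry of $\psi\in\Omega$ gives a balanced point of $\Omega$ with angle $(\phi_1-\phi_n)/2$. In particular, the minimum of $\theta$ over constant vectors is $\theta_s$.

The first lemma collects standard estimates, compare [2,4,5], which explain why $\theta$ is the quantity to minimize.

**Lemma 2.1.** *Let $\psi\in\Omega$, $\theta=\theta(\psi)$ and $H=H(\psi)$.*

(i) *We have $\rho(M(0,\psi))=\tan\theta$. Also $\rho(M(\alpha I,\psi))\le\tan\theta$ for $0\le\alpha\le2\lambda_{\min}(H)\tan^2\theta$.*

(ii) *The iteration with $V=\alpha I$ converges for every $\alpha>0$ if and only if $\theta\le\pi/4$.*

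(iii) *In the energy norm of $V+H$, the norm of $M(V,\psi)$ is at least $\sin\theta$. Equality holds for $V=(\tan^2\theta)H$.*

**Proof.** The first claim follows from $M(0,\psi)=-\mathrm iH^{-1}K$. If $x$ is a unit eigenvector of $M(\alpha I,\psi)$ and $d=x^*Hx$, its eigenvalue satisfies

$$|\lambda|^2=\frac{\alpha^2+(x^*Kx)^2}{(\alpha+d)^2}\le\frac{\alpha^2+d^2\tan^2\theta}{(\alpha+d)^2}.$$

This gives the rest of (i) and sufficiency in (ii). Necessity follows by letting $\alpha\to0$.

For (iii), put $P=V+H$. The norm in question is the spectral norm of

$$\widehat M=P^{1/2}MP^{-1/2}=I-P^{-1/2}BP^{-1/2}.\tag{2.2}$$

Choose a real $u$ with $u^TPu=1$ and $|\arg u^TBu|=\theta$. Then $\|\widehat M\|_2\ge|1-u^TBu|\ge\sin\theta$. For the stated $V$ we have $\widehat M=\sin^2\theta\,I-\mathrm i\cos^2\theta\,H^{-1/2}KH^{-1/2}$, a normal matrix of spectral radius $\sin\theta$. □

**Lemma 2.2.** *The infimum $\theta_*$ is attained.*

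**Proof.** By (2.1), a minimizing sequence has a limit point $\psi$. It satisfies $|\psi_j+\arg a_{jj}|\le\theta_*<\pi/2$, $H\succeq0$ and $\pm K\preceq(\tan\theta_*)H$. If $Hu=0$, these inequalities force $Ku=0$, and hence $B(\psi)u=0$. Since $A$ is nonsingular, $u=0$. Thus $\psi\in\Omega$. □

For $0\le\vartheta<\pi/2$, let $\Sigma_\vartheta$ be the set of matrices $X$, symmetric or not, such that $x^*Xx\neq0$ and $|\arg x^*Xx|\le\vartheta$ for all $x\ne0$. Equivalently,

$$X+X^*\succ0,\qquad \pm\mathrm i(X-X^*)\preceq\tan\vartheta\,(X+X^*).\tag{2.3}$$

This is a convex cone of nonsingular matrices. It is invariant under transposition and under $X\mapsto GXG^*$ for nonsingular $G$. For $\psi\in\Omega$, we have $B(\psi)\in\Sigma_\vartheta$ exactly when $\theta(\psi)\le\vartheta$.

The next theorem is our main tool. We state it for matrix algebras, so that it also covers block diagonal and triangular scalings.

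**Theorem 2.3.** *Let $A$ be any complex symmetric matrix and let $0\le\vartheta<\pi/2$. Let $\mathfrak A$ be a complex subalgebra of $\mathbb C^{n\times n}$ that contains $I$ and is closed under entrywise conjugation. The following are equivalent:*

(a) *$EA\in\Sigma_\vartheta$ for some $E\in\mathfrak A$;*

(b) *$ZAZ^T\in\Sigma_\vartheta$ for some $Z\in\mathfrak A$;*

(c) *$YAZ^T\in\Sigma_\vartheta$ for some $Y,Z\in\mathfrak A$.*

*If $E$ in* (a) *is diagonal, then $B(\psi)\in\Sigma_\vartheta$ whenever $\mathrm e^{\mathrm i\psi_j}=E_{jj}/|E_{jj}|$ for all $j$.*

**Proof.** Note that $\mathfrak A$ contains the inverses of its nonsingular elements. Clearly (b) implies (c). In (c) the matrix $Z$ is nonsingular, and

$$\bar Z^{-1}(YAZ^T)(\bar Z^{-1})^*=\bar Z^{-1}YA.\tag{2.4}$$

Hence (c) implies (a).

Now assume (a), and consider the convex cone $\mathcal K=\{E\in\mathfrak A:EA\in\Sigma_\vartheta\}$. If $E\in\mathcal K$, the symmetry of $A$ gives $AE^T=(EA)^T\in\Sigma_\vartheta$. Applying (2.4) with $Y=I$ and $Z=E$, we obtain

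$$E\in\mathcal K\ \Longrightarrow\ \bar E^{-1}\in\mathcal K.\tag{2.5}$$

Therefore $E+t^2\bar E^{-1}\in\mathcal K$ for all $t\ge0$. A second application of (2.5) yields

$$(\bar E+t^2E^{-1})^{-1}=(E\bar E+t^2I)^{-1}E\in\mathcal K .$$

In particular, $E\bar E$ has no eigenvalue in $(-\infty,0]$. Integration in $t$ preserves (2.3). The integral formula for the principal square root [17, Chapter 6] thus gives

$$F:=\frac2\pi\int_0^\infty(E\bar E+t^2I)^{-1}E\,dt=(E\bar E)^{-1/2}E\in\mathcal K .$$

Since $E(\bar EE)^{-1/2}=(E\bar E)^{-1/2}E$, we have

$$F\bar F=(E\bar E)^{-1/2}E(\bar EE)^{-1/2}\bar E=I.$$

We finish with the classical factorization of such matrices [18, Section 4.6]. Choose $\zeta$ with $|\zeta|=1$ such that $Z=\zeta F+\bar\zeta I$ is nonsingular. Then $Z\in\mathfrak A$ and $\bar ZF=Z$, so

$$ZAZ^T=\bar Z(FA)\bar Z^*\in\Sigma_\vartheta .$$

This proves (b). If $E$ is diagonal, then $F=D_\psi^2$, and $Z=D_\psi$ also satisfies $\bar ZF=Z$. □

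Taking for $\mathfrak A$ the diagonal matrices, we obtain the exact formula

$$\tan\theta_*=\min\big\{t\ge0:\ E\text{ diagonal},\ \ EA+A^*E^*\succ0,\ \ \pm\mathrm i(EA-A^*E^*)\preceq t(EA+A^*E^*)\big\}.\tag{2.6}$$

For fixed $t$, the constraints are linear matrix inequalities in $2n$ real unknowns with the sparsity of $A$. Bisection on $t$ therefore finds $\theta_*$, and the arguments of an optimal $E$ are optimal parameters modulo $2\pi$. By (c), no two-sided complex diagonal scaling has a smaller angle.

Symmetry is essential here. For $A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $0<\vartheta<\pi/2$, we have $\operatorname{diag}(\sin^2\vartheta,1)A\in\Sigma_\vartheta$. Yet no diagonal unitary $E$ gives $EA$ a positive definite Hermitian part.

We next show that the problem is also convex in the angles themselves.

**Theorem 2.4.** *The set $\Omega$ is convex. Each sum $\Phi_k=\phi_1+\dots+\phi_k$ is convex on $\Omega$, and $\Phi_n$ is affine. Consequently $\phi_1$, $-\phi_n$ and $\theta$ are convex, and every local minimizer of $\theta$ is global.*

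**Proof.** Let $\psi,\psi'\in\Omega$ and $\vartheta=\max\{\theta(\psi),\theta(\psi')\}$. Since $D_\psi^2A=D_\psi B(\psi)D_\psi^*$, the matrix $E=D_\psi^2+D_{\psi'}^2$ satisfies $EA\in\Sigma_\vartheta$. Its diagonal entries are

$$E_{jj}=2\cos\frac{\psi_j-\psi_j'}2\;\mathrm e^{\mathrm i(\psi_j+\psi_j')/2}.$$

The cosines are positive because $|\psi_j-\psi'_j|<\pi$. By Theorem 2.3, $(\psi+\psi')/2\in\Omega$. An open set that is closed under midpoints is convex.

For the phases we use a three-lines argument. Put $\eta=\psi'-\psi$ and extend $G(z)=B(\psi+z\eta)$ analytically to complex $z$. Then

$$G(s+\mathrm iy)=R_yG(s)R_y,\qquad R_y=\operatorname{diag}(\mathrm e^{-y\eta_j/2}).$$

Fix $s_0\in(0,1)$. Let the columns of $U\in\mathbb R^{n\times k}$ be independent eigenvectors for the $k$ largest eigenvalues of $H^{-1}K$ at $\psi+s_0\eta$. For $z=s+\mathrm iy$ with $0\le s\le1$, the matrix

$$U^TG(z)U=(R_yU)^TG(s)(R_yU)$$

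is complex symmetric with positive definite real part. Let $f(z)$ be the sum of its phases. By the Courant–Fischer theorem,

$$f(s+\mathrm iy)\le\Phi_k(\psi+s\eta),$$

with equality at $z=s_0$.

The function $f$ is a continuous argument of the nonvanishing analytic function $\det(U^TG(z)U)$, so it is harmonic. It is also bounded by $k\pi/2$. The maximum principle for bounded harmonic functions on a strip gives

$$\Phi_k(\psi+s_0\eta)=f(s_0)\le(1-s_0)\Phi_k(\psi)+s_0\Phi_k(\psi').$$

Finally, $\Phi_n$ is a continuous argument of $\det B(\psi)=\mathrm e^{\mathrm i\sum\psi_j}\det A$, and hence is affine. Thus $-\phi_n=\Phi_{n-1}-\Phi_n$ is convex. □

Convexity leads to an optimality test that uses only extreme eigenvectors. Below, $\circ$ is the entrywise product.

**Theorem 2.5.** *Let $\psi\in\Omega$ be balanced, and evaluate $H$, $K$ and $\theta$ at $\psi$. Denote*

$$\mathcal P_\pm=\operatorname{conv}\{u\circ Hu:\ u\in\mathbb R^n,\ Ku=\pm(\tan\theta)Hu,\ u^THu=1\},$$

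$$g=\tfrac12\min\{\|p-q\|_1:\ p\in\mathcal P_+,\ q\in\mathcal P_-\}.$$

*Then $\theta(\psi)=\theta_*$ if and only if $g=0$. In all cases,*

$$\theta_*\ge\frac{1-g}{1+g}\,\theta(\psi).\tag{2.7}$$

**Proof.** For real $u\neq0$ and $\eta\in\mathbb R^n$,

$$\frac d{ds}\arg u^TB(\psi+s\eta)u\Big|_{s=0}=\operatorname{Re}\frac{u^T\operatorname{diag}(\eta)Bu}{u^TBu}.$$

The vectors that define $\mathcal P_\pm$ satisfy $Bu=(1\pm\mathrm i\tan\theta)Hu$, so for them this derivative is $\eta^T(u\circ Hu)$. By Danskin's rule, the one-sided derivative of a maximum of a smooth function over a compact set is the largest derivative among the maximizers. Hence

$$\phi_1'(\psi;\eta)=\max_{p\in\mathcal P_+}\eta^Tp,\qquad \phi_n'(\psi;\eta)=\min_{q\in\mathcal P_-}\eta^Tq .$$

If $g>0$, some $\eta$ strictly separates the compact convex sets $\mathcal P_\pm$, with $\phi_1'(\psi;\eta)<\phi_n'(\psi;\eta)$. A short step along $\eta$ decreases $\phi_1-\phi_n$. After balancing, it decreases $\theta$, so $\psi$ is not optimal.

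Next let $\psi^*$ be a minimizer and put $\eta=\psi^*-\psi$. By (2.1), $\|\eta\|_\infty\le\theta+\theta_*$. Take $p,q$ attaining $g$. Theorem 2.4 gives

$$2\theta_*\ge\phi_1(\psi^*)-\phi_n(\psi^*)\ge2\theta+\eta^T(p-q)\ge2\theta-2g(\theta+\theta_*).$$

This is (2.7). For $g=0$ it shows that $\psi$ is optimal. □

We can now decide when one parameter is enough. The criterion is an angular counterpart of that of Forsythe and Straus [10].

**Theorem 2.6.** (i) *Suppose that $\mu_{\max}$ and $\mu_{\min}$ are simple, with real eigenvectors $u$ and $v$ normalized by $u^TWu=v^TWv=1$. Then*

$$\theta_*=\theta_s\quad\Longleftrightarrow\quad u\circ Wu=v\circ Wv .$$

(ii) *Fix $n\ge2$ and a symmetric sparsity pattern containing the diagonal. Then $\theta_*<\theta_s$ for Lebesgue-almost every pair $(W,T)$ with this pattern and $W\succ0$.*

**Proof.** At the balanced constant vector, $H$ and $K$ are linear combinations of $W$ and $T$. The extreme phases belong to $u$ and $v$, and $Hu$, $Hv$ are positive multiples of $Wu$, $Wv$. After normalization, $\mathcal P_+=\{u\circ Wu\}$ and $\mathcal P_-=\{v\circ Wv\}$. So (i) follows from Theorem 2.5.

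For (ii), let $S=W^{-1}T$, let $\chi$ be its characteristic polynomial, and put $J=\operatorname{diag}(1,\dots,n)$. Suppose the eigenvalues $\mu_k$ are simple, with $W$-normalized eigenvectors $u_k$. The spectral projectors are

$$P_k=u_ku_k^TW=\operatorname{adj}(\mu_kI-S)/\chi'(\mu_k),$$

and the diagonal of $P_k$ is $u_k\circ Wu_k$. By (i), the equality $\theta_*=\theta_s$ forces

$$\Delta:=\prod_{k<l}\big(\operatorname{tr}JP_k-\operatorname{tr}JP_l\big)^2=0 .$$

The expression $\Delta$ is symmetric in the $\mu_k$, so it is a rational function of the entries of $W$ and $T$. The same is true of the discriminant of $\chi$. Neither vanishes at $(W,T)=(I,J)$, which has the prescribed pattern. Their zero sets therefore have measure zero. □

The GSOR method applied to $B(\psi)$ has optimal factor $1-2/(1+\sqrt{1+\rho(H^{-1}K)^2})=\tan^2(\theta/2)$, see [6] or [7, Theorem 2.2]. Thus the same optimal $\psi$ gives the factor $\tan\theta_*$ for the unshifted iteration, $\sin\theta_*$ for the best shift in the energy norm, and $\tan^2(\theta_*/2)$ for GSOR. By Theorem 2.6, all three are almost always strictly below their best scalar values.

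## 3. Model problems

We now determine the gain for some five-point discretizations. They use the square $Q=[0,1]^2$, mesh size $h$ and homogeneous Dirichlet conditions.

**Example 1.** Both test problems of [3] have the form $A=\gamma L+\sigma I$, where $L$ is the discrete negative Laplacian and $\gamma,\sigma$ are complex constants. The eigenvalues of $W^{-1}T$ depend monotonically on those of $L$, so the extreme phases belong to the lowest and highest sine modes.

These two modes differ only by a checkerboard of signs. Both are eigenvectors of $H(\psi)$ when $\psi$ is constant, so they give the same normalized vector $u\circ Hu$. Theorem 2.5 yields $\theta_*=\theta_s$. These standard tests are therefore among the exceptional systems on which row-wise parameters cannot reduce the angle.

**Example 2.** Let $\gamma,\sigma:Q\to\mathbb C$ be Lipschitz functions with positive real parts. Consider the time-stepping operator $-\nabla\cdot(\gamma\nabla)+\sigma/\tau$. Write $\xi_j$ for the nodes and $\xi_{jk}$ for the edge midpoints. After multiplication by $h^2$, the matrix is given by

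$$(Au)_j=\sum_{k\sim j}\gamma(\xi_{jk})(u_j-u_k)+\varepsilon\sigma(\xi_j)u_j,\qquad\varepsilon=h^2/\tau,\tag{3.1}$$

where $u=0$ at boundary nodes. It has $W\succ0$. The first test problem of [3] is a constant coefficient case with $\tau=h$.

Let $2\vartheta_{\rm glob}$ be the length of the smallest interval containing all values of $\arg\gamma$ and $\arg\sigma$. Denote

$$\vartheta_{\rm loc}=\tfrac12\max_{Q}|\arg\gamma-\arg\sigma|,\qquad \psi_j^\circ=-\tfrac12\big(\arg\gamma(\xi_j)+\arg\sigma(\xi_j)\big).$$

Below, $c$ and $C$ are positive constants that depend only on $\gamma$ and $\sigma$ and may change from line to line.

**Theorem 3.1.** *For the matrices (3.1), there is $\tau_0>0$ such that for all $h$ and all $0<\tau\le\tau_0$,*

$$\psi^\circ\in\Omega\quad\text{and}\quad\theta(\psi^\circ)\le\vartheta_{\rm loc}+C\sqrt\tau .$$

*If $\tau\to0$ and $h^2/\tau\to0$, then $\theta_*\to\vartheta_{\rm loc}$, whereas $\theta_s\to\vartheta_{\rm glob}$. In particular, $\psi^\circ$ is asymptotically optimal in this regime.*

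**Proof.** *Upper bounds.* Let $\psi_j=f(\xi_j)$, where $f$ is real with Lipschitz constant $\Lambda$. For real $u$,

$$u^TB(\psi)u=\sum_{\{j,k\}}(\gamma\mathrm e^{\mathrm if})(\xi_{jk})\,(u_j-u_k+r_{jk})^2+\varepsilon\sum_j(\sigma\mathrm e^{\mathrm if})(\xi_j)\,u_j^2 .\tag{3.2}$$

The first sum runs over the edges, and

$$r_{jk}=\big(\mathrm e^{\mathrm i(f(\xi_j)-f(\xi_{jk}))/2}-1\big)u_j-\big(\mathrm e^{\mathrm i(f(\xi_k)-f(\xi_{jk}))/2}-1\big)u_k .$$

Since $|r_{jk}|\le\Lambda h(|u_j|+|u_k|)/4$, we have

$$\sum|r_{jk}|^2\le\tfrac12\Lambda^2h^2\|u\|_2^2 .\tag{3.3}$$

A suitable constant $f$ gives $\theta_*\le\theta_s\le\vartheta_{\rm glob}<\pi/2$.

Now take $f=-(\arg\gamma+\arg\sigma)/2$ and put $N=\sum(u_j-u_k)^2+\varepsilon\|u\|_2^2$. If the $r_{jk}$ are deleted, the right side of (3.2) lies in the sector $|\arg z|\le\vartheta_{\rm loc}$ and has real part at least $cN$. We also have $h^2\|u\|_2^2\le\tau N$. By (3.3) and the Cauchy–Schwarz inequality, restoring the $r_{jk}$ changes the value by at most $C\sqrt\tau N$ when $\tau\le1$.

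For small $\tau$, this proves $H(\psi^\circ)\succ0$ and the bound on the angle. The numbers $\psi_j^\circ+\arg a_{jj}$ lie in $(-\pi,\pi)$ and have positive cosines, so $\psi^\circ\in\Omega$.

*Lower bounds.* Fix an interior point $\xi$. Fix also a nonzero smooth real function supported in a small disc of radius $\delta$ about $\xi$. Let $u$ be its grid restriction, scaled so that $\|u\|_2=1$. Let $v$ be $u$ multiplied by a checkerboard of signs.

Because $\gamma$ is Lipschitz, the diffusion part of $Au$ has norm $O(h^2)=o(\varepsilon)$. In $Av$, the differences $u_j-u_k$ become sums, and $\varepsilon\to0$. Hence, in the Euclidean norm,

$$\varepsilon^{-1}Au=\sigma(\xi)u+O(\delta)+o(1),\qquad \tfrac18Av=\gamma(\xi)v+O(\delta)+o(1).\tag{3.4}$$

Here the constant in $O(\delta)$ depends only on the coefficients, and $o(1)$ refers to the limit in the theorem with the test function fixed.

By (3.4), $\arg u^TAu$ and $\arg v^TAv$ approximate $\arg\sigma(\xi)$ and $\arg\gamma(\xi)$. Letting $\delta\to0$ and varying $\xi$ gives $\liminf\theta_s\ge\vartheta_{\rm glob}$.

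Next let $\psi^*$ be optimal and put $E=D_{\psi^*}^2$. Then $E$ is unitary and $EA\in\Sigma_{\theta_*}$. Since $E$ is diagonal, $\nu:=u^TEu=v^TEv$. From (3.4),

$$\varepsilon^{-1}u^TEAu=\sigma(\xi)\nu+O(\delta)+o(1),\qquad\tfrac18v^TEAv=\gamma(\xi)\nu+O(\delta)+o(1).\tag{3.5}$$

We must exclude $\nu\to0$. From (3.1),

$$\tfrac14\sum_jE_{jj}a_{jj}u_j^2=\gamma(\xi)\nu+O(\delta)+o(1).$$

By (2.1), the left side has real part at least $\cos\vartheta_{\rm glob}\cdot\min_Q\operatorname{Re}\gamma$. So for small $\delta$ we eventually have $|\nu|\ge c$.

The quotient of the two numbers in (3.5) is therefore $\sigma(\xi)/\gamma(\xi)+O(\delta)+o(1)$. Its argument is at most $2\theta_*$ in modulus. Letting $\delta\to0$ and varying $\xi$ gives $\liminf\theta_*\ge\vartheta_{\rm loc}$. □

Thus a scalar parameter must accommodate the variation of the phases over the whole domain. With row-wise parameters, only the mismatch of the two phases at a single point matters in the limit. Table 1 illustrates this for a problem with $W\succ0$ and $T\succeq0$.

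**Table 1.** Limiting factors given by Theorem 3.1 when $\arg\gamma$ has range $[0,\pi/3]$ and $\arg\sigma\equiv\pi/6$.

| Parameters | $\theta$ | Unshifted | Best shift, energy norm | GSOR |
|---|---|---|---|---|
| Best scalar | $\pi/6$ | 0.577 | 0.500 | 0.072 |
| Row-wise $\psi^\circ$ | $\pi/12$ | 0.268 | 0.259 | 0.017 |

The spectral radius of a shifted iteration can be smaller than its energy norm. The next theorem shows that, even so, the shift cannot replace the row-wise parameters.

**Theorem 3.2.** *In Example 2, suppose that $\arg\gamma=\arg\sigma$ and that this function is not constant. Then $\rho(M(0,\psi^\circ))\le C\sqrt\tau$ for all $h$ and all small $\tau$. In contrast, there is $\rho_0>0$ such that*

$$\rho(M(V,\psi))\ge\rho_0$$

*for all small $h$, all $\tau>0$, all constant $\psi\in\Omega$ and all real symmetric $V\succeq0$.*

**Proof.** The first claim follows from Lemma 2.1 and Theorem 3.1, since $\vartheta_{\rm loc}=0$.

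Choose two discs in $Q$ such that the values of $\arg\gamma$ on one exceed those on the other by at least $2\delta>0$. For each disc, consider the grid functions supported at nodes whose incident edges lie in that disc. For small $h$, both spaces have dimension at least $cn$. For any constant $\psi\in\Omega$, one of them, say $\mathcal S$, satisfies $|\arg x^*B(\psi)x|\ge\delta$ for all nonzero $x\in\mathcal S$.

By (2.2), every unit vector $y\in P^{1/2}\mathcal S$ has $\|\widehat My\|_2\ge|y^*\widehat My|\ge\sin\delta$. Hence $\|\widehat M\|_F^2\ge cn\sin^2\delta$.

On the other hand, $\widehat M=\widehat V-\mathrm i\widehat K$, where $\widehat V,\widehat K$ are real symmetric and $0\preceq\widehat V\preceq I$. Writing $\rho$ for the spectral radius, we get

$$\|\widehat M\|_F^2=2\operatorname{tr}\widehat V^2-\operatorname{Re}\operatorname{tr}\widehat M^2\le2\operatorname{Re}\operatorname{tr}\widehat M-\operatorname{Re}\operatorname{tr}\widehat M^2\le n(2\rho+\rho^2).$$

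Thus $2\rho+\rho^2\ge c\sin^2\delta$. □

In particular, let $\arg\gamma\ge0$ in this theorem, so that $T\succeq0$, and take $\tau=h$. The convergence factor of Algorithm 1.2 with $V=0$ and $\psi=\psi^\circ$ is then $O(\sqrt h)$. That of Algorithm 1.1 stays bounded away from zero however $\alpha$ and $\omega$ are chosen.

**Example 3.** Consider the stationary problem, that is, (3.1) with $\varepsilon=0$. The gain persists under mesh refinement here as well.

**Theorem 3.3.** *Let $\varepsilon=0$, and let $\gamma$ be Lipschitz with positive real part and nonconstant argument. Then*

$$\limsup_{h\to0}\theta_*<\lim_{h\to0}\theta_s=\vartheta:=\tfrac12\big(\max_Q\arg\gamma-\min_Q\arg\gamma\big).$$

**Proof.** By (3.2), $\theta_s\le\vartheta$. Since $\arg a_{jj}=\arg\gamma(\xi_j)+O(h)$, inequality (2.1) gives $\theta_s\to\vartheta$.

After multiplying $\gamma$ by a unimodular constant, we may assume that $\arg\gamma$ has range $[-\vartheta,\vartheta]$. For $0<t\le\vartheta/4$, use (3.2) with

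$$f=-t\max\{-1,\min\{1,\,2\arg\gamma/\vartheta\}\}.$$

We divide the edges into two classes.

*Class 1:* $|\arg\gamma(\xi_{jk})|\ge3\vartheta/4$. For small $h$, the function $f$ is constant along such an edge. Hence $r_{jk}=0$, and the coefficient of the edge in (3.2) has argument at most $\vartheta-t$ in modulus.

*Class 2:* all other edges. Their coefficients have argument at most $3\vartheta/4$ in modulus.

Let $N_1$ and $N_2$ be the sums of $(u_j-u_k)^2$ over the two classes, and let $N=N_1+N_2$. The discrete Poincaré inequality $h^2\|u\|_2^2\le CN$ and (3.3) give $\sum|r_{jk}|^2\le Ct^2N$.

Put $\vartheta'=\vartheta-t/2$ and define the real-linear functions

$$\ell_\pm(z)=\sin\vartheta'\operatorname{Re}z\pm\cos\vartheta'\operatorname{Im}z=|z|\sin(\vartheta'\pm\arg z).$$

They are at least $ct$ on the coefficients of Class 1, and at least $c$ on those of Class 2. By the Cauchy–Schwarz and Young inequalities,

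$$\ell_\pm(u^TB(\psi)u)\ge c(tN_1+N_2)-C\big(t\sqrt{N_2N}+t^2N\big)\ge\big(\tfrac c2t-C't^2\big)N,$$

with constants independent of $h$ and $t$. Fix $t$ small enough that the last factor is positive. Then $B(\psi)\in\Sigma_{\vartheta'}$, and so $\theta_*\le\vartheta-t/2$ for all small $h$. □

## 4. Conclusions

For $W\succ0$, the row-wise parameters that minimize the sector angle are given exactly by (2.6) and can be recognized from extreme eigenvectors. They almost always improve on the best scalar parameter, although not on the constant coefficient tests of [3]. For the variable coefficient problems of Theorem 3.2, the ratio of the convergence factors is unbounded.

The optimality proved here concerns the unshifted spectral radius, the best energy-norm factor and the GSOR factor. We have not minimized the spectral radius for a prescribed shift $\alpha>0$, and we report no numerical experiments. Solving (2.6) will usually cost more than solving (1.1) once. It is therefore best suited to many right-hand sides, or to assessing explicit choices such as $\psi^\circ$.
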